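# Two Samples per Node Close the Computational Gap in Mixture of Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A symmetric two-component mixture of linear regressions is a noisy phase retrieval problem. In high dimensions, it is believed to have a range of sample sizes where accurate estimation is possible but no efficient algorithm achieves it. In federated applications, however, samples arrive in batches that share one latent sign. We ask whether the computational gap survives this clustering, and we show that it does not.

Suppose that $m$ nodes hold $n$ samples each in dimension $d$, with $mn/d\to\alpha$. For every fixed $n\ge2$, every $\alpha$ and every signal-to-noise ratio $\mathsf{snr}$, we determine the optimal estimation error. We also give an algorithm that attains it, to any fixed precision, from random initialization in $O(d^2\log^2d)$ operations. Nontrivial estimation is possible exactly when $\alpha>(1+\mathsf{snr}^{-2})^2/(n+1)$. Without noise, the method yields exact recovery for every $\alpha>1$, whereas message passing needs $\alpha>1.128$ when $n=1$. The explanation is a closed formula for the local contraction factor of the Expectation-Maximization (EM) algorithm. As a function of the explained variance, this factor is convex if and only if $n\ge2$.

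## 1 Introduction

In distributed learning, one hidden attribute of a client often affects every sample that the client holds. Reisizadeh, Gatmiry and Ozdaglar (2023) model this by a *clustered mixture of linear regressions* (C-MLR). They prove that, for large batches and a good initialization, EM reaches the statistical accuracy in a constant number of iterations. The usual guarantee for independent samples needs logarithmically many.

This is a speed-up on a problem that is already tractable. The model with independent samples also has a more serious difficulty. When the noise is small and the number of samples is slightly larger than the dimension, the data determine the parameter accurately, yet no known efficient method finds it. One might expect the same difficulty with small batches, since $N$ samples in batches of two still carry $N/2$ unknown signs. In this paper we show that batches of two remove it entirely.

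### 1.1 Clustered MLR model

Node $j\in\{1,\dots,m\}$ holds a matrix $X^j\in\mathbb R^{n\times d}$ of covariates and a response vector
$$y^j=\xi^jz^j,\qquad z^j=X^j\theta^*+\sigma\epsilon^j. \tag{C-MLR}$$
The entries of $X^j$ and $\epsilon^j$ are standard Gaussian, the hidden sign $\xi^j$ is uniform on $\{\pm1\}$, and all these variables are independent. Since the noise is symmetric, this is the same model as $y^j=\xi^jX^j\theta^*+\sigma\epsilon^j$.

We assume that $\|\theta^*\|$ and $\sigma$ are known, and we rescale so that $\|\theta^*\|^2+\sigma^2=1$. With $\mathsf{snr}=\|\theta^*\|/\sigma$, the explained variance is
$$\rho=\|\theta^*\|^2=\frac{\mathsf{snr}^2}{1+\mathsf{snr}^2}\in(0,1).$$
The parameter is identifiable only up to sign, so we use the loss $\ell(\theta)=\min_\pm\|\theta\pm\theta^*\|^2$. The trivial estimate $0$ has loss $\rho$.

**Remark 1.** We keep $n$ and $\rho$ fixed, write $N=mn$, and let $d\to\infty$ with $N/d\to\alpha\in(0,\infty)$. "With high probability" (w.h.p.) means with probability tending to one in this limit.

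Our question is the following.

> *How large must the batches be for an efficient algorithm, with no prior estimate of $\theta^*$, to match the best possible estimator at every sample size and every noise level?*

The answer is that $n=2$ is enough.

**Contribution.** We compute the local contraction factor $\kappa_n$ of clustered EM in closed form and show that it is convex exactly when $n\ge2$. For these $n$, we derive the optimal error and a nearly linear-time algorithm that attains it from random initialization. The proofs use no replica formula and no general state evolution theorem.

**Related work.** The guarantee of Reisizadeh et al. (2023) assumes $\mathsf{snr}\ge4$, batches of size $n\gtrsim d+\log m$, and a start within $\|\theta^*\|/14$ of the truth. Tao, Chandak and Kulkarni (2024) allow smaller batches and more components, again from a good start. Kong et al. (2020) use batches to learn many components with polynomially many samples. These works give rates, which cannot detect a gap of constant width in $\alpha$.

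For $n=1$, Barbier et al. (2019) determine the optimal error and exhibit the gap between it and approximate message passing (AMP; Rangan, 2011). Celentano, Montanari and Wu (2020) show that first-order methods with boundedly many iterations cannot beat AMP. Mondelli and Montanari (2019) find the weak recovery threshold of phase retrieval. Lattice methods bypass the gap when the noise is exponentially small (Song, Zadik and Bruna, 2021), but they do not apply at fixed $\mathsf{snr}$. AMP from random initialization is analyzed by Li, Fan and Wei (2023) for synchronization, and by Chen, Shen and Xu (2026) for noiseless phase retrieval.

The closest work for $n\ge2$ is by Troiani et al. (2025). They give general formulas for the optimal error, the AMP error and the weak recovery threshold of *sequence multi-index models*, and they evaluate these for attention layers. C-MLR is a model of this type. In particular, observing the rank-one attention matrix $z^jz^{j\top}$ amounts to observing $z^j$ up to sign. The general form of our fixed-point equation, and the threshold obtained by linearizing it, should be credited to this line of work. Such formulas do not decide whether a gap exists. What is new here is the proof that there is none for any $n\ge2$ and any noise level, together with an algorithm that needs no side information.

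Our algorithm is a form of AMP with orthogonalized queries, in the spirit of Montanari and Wu (2022). Its analysis uses Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011). Our lower bound is an area argument (Montanari and Tse, 2006; Deshpande, Abbe and Montanari, 2017), with observations added one at a time as in Reeves and Pfister (2019).

## 2 Preliminaries

We first introduce the function that governs the problem, and then examine it for independent samples.

### 2.1 The EM algorithm and its contraction factor

The population EM update of Reisizadeh et al. (2023) is
$$M(\theta)=\frac1n\,\mathbb E\Big[Z\tanh\frac{\langle Z,\theta\rangle}{\sigma^2}\Big],\qquad Z=X^{1\top}y^1 .$$
In high dimensions, a node knows only an imperfect prediction $\omega$ of its vector $z$. For $0\le q<1$, we describe a prediction that explains a fraction $q$ of the variance by the *one-node experiment*
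$$\omega\sim\mathcal N(0,qI_n),\qquad z-\omega\sim\mathcal N(0,(1-q)I_n),\qquad y=\xi z. \tag{1}$$
Here $\omega$, $z-\omega$ and the uniform sign $\xi$ are independent. The E-step in this experiment returns the residual
$$\psi_q(y,\omega)=\mathbb E[z-\omega\mid y,\omega]=y\tanh\frac{\langle y,\omega\rangle}{1-q}-\omega .$$

Let $K$ have the hyperbolic secant density $\frac12\operatorname{sech}(\pi k/2)$. Its characteristic function is $\operatorname{sech}$, and $\mathbb EK^2=1$. Define
$$\boxed{\ \kappa_n(q)=(1-q)^{n/2}\;\mathbb E\,(1+qK^2)^{-n/2-1}\ } \tag{2}$$

**Proposition 2.1 (Contraction factor).**

(a) *In experiment (1), $\mathbb E\|\psi_q\|^2=n(1-q)(1-\kappa_n(q))$.*

(b) *The conditional differential entropy $H(q)=h(y\mid\omega)$ satisfies $H'(q)=-\dfrac{n(1-\kappa_n(q))}{2(1-q)}$.*

(c) *The Jacobian of $M$ at $\theta^*$ acts on vectors orthogonal to $\theta^*$ as multiplication by $\kappa_n(\rho)$.*

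*Proof.* See Appendix C.1. ∎

Thus $\kappa_n$ is the fraction of missing information in the sense of Dempster, Laird and Rubin (1977). The optimal loss will turn out to be $\rho-q$, where $q$ solves
$$\alpha\rho\,(\rho-q)\,(1-\kappa_n(q))=q(1-q). \tag{3}$$

### 2.2 A benchmark: independent samples

Multiplying every response by a fresh random sign turns C-MLR into the model with $n=1$ and the same $\alpha$. For that model, (3) can have several solutions.

**Proposition 2.2.** *Let $n=1$ and $\alpha_0=\sup_{0<q<1}q/(1-\kappa_1(q))$. Then $\alpha_0>1$. If $1<\alpha<\alpha_0$ and $\rho$ is close enough to $1$, then (3) has at least three solutions in $(0,\rho)$.*

*Proof.* See Appendix C.2. ∎

Numerically $\alpha_0\approx1.128$, which is the AMP threshold found by Barbier et al. (2019). For $1<\alpha<\alpha_0$ and small noise, AMP stops at the smallest positive solution while the optimal estimator is nearly exact. That no polynomial-time method does better in this range is a standard conjecture, which we neither prove nor use. With clustered samples the picture is different.

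**Theorem (Main, informal).** *For $n\ge2$, equation (3) has at most one solution $q$ in $(0,\rho)$. Put $q=0$ if it has none. A nearly linear-time algorithm attains the loss $\rho-q$, and no estimator does better.*

## 3 Analysis of Population and Empirical Updates

### 3.1 Population update

For $0<x<\rho$, define
$$J(x)=\frac{1-\kappa_n(\rho-x)}{\sigma^2+x}>0,\qquad\text{and let}\qquad \alpha_n=\frac1{(n+1)\rho^2}\quad(n\ge2).$$
In the large-system limit, one iteration of our algorithm takes a squared error $x$ to at most $(1/\rho+\tau+\alpha J(x))^{-1}$. The parameter $\tau\ge0$ measures the information in the initialization, and it is zero for a random start. The next theorem shows that this map has a single stable fixed point.

**Theorem 3.1.** *Let $n\ge2$ and $\alpha,\tau\ge0$. There is a number $\Delta(\alpha,\tau)\in(0,\rho]$ such that, for all $x\in(0,\rho)$,*
$$\operatorname{sign}\Big(\frac1\rho+\tau+\alpha J(x)-\frac1x\Big)=\operatorname{sign}\big(x-\Delta(\alpha,\tau)\big). \tag{4}$$
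*It equals $\rho$ if and only if $\tau=0$ and $\alpha\le\alpha_n$. Moreover, $\Delta(\alpha,\tau)$ is nonincreasing in $\tau$ and tends to $\Delta(\alpha,0)$ as $\tau\downarrow0$.*

*Proof.* For $n\ge2$, both $(1-q)^{n/2}$ and $(1+qK^2)^{-n/2-1}$ are nonnegative, nonincreasing and convex in $q$. A product of such functions is convex, so $\kappa_n$ is convex. Also $\kappa_n(0)=1$ and $\kappa_n'(0)=-(n+1)$. Hence $q/(1-\kappa_n(q))$ is nondecreasing, with limit $1/(n+1)$ at zero.

The left side of (4) is the sign of $\alpha-A(x)$, where
$$A(x)=\Big(1+\frac{\sigma^2}{x}\Big)\cdot\Big(\frac1\rho-\frac{\tau x}{\rho-x}\Big)\cdot\frac{\rho-x}{1-\kappa_n(\rho-x)} .$$
On $0<x<\rho/(1+\tau\rho)$, all three factors are positive and nonincreasing, and the first is strictly decreasing. If $\tau>0$, then $A$ decreases from $\infty$ to $0$ on this interval and is nonpositive afterwards. If $\tau=0$, it decreases from $\infty$ to $\alpha_n$. This proves (4) and the criterion for $\Delta=\rho$.

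Monotonicity in $\tau$ follows from (4). If $x<\Delta(\alpha,0)$, the left side of (4) stays negative for small $\tau$, which gives the limit. ∎

This is the only place where the proof of the main theorem uses $n\ge2$. For $n=1$, the factor $\sqrt{1-q}$ makes $\kappa_1(q)>1-q$ near $q=1$, so $\kappa_1$ is not convex.

### 3.2 Empirical update

We set aside $O(\log d)$ *calibration groups* of $\lceil d^{0.9}\rceil$ nodes each. This does not change $\alpha$, so we keep the letters $m,N$ for the remaining data. We stack their covariates into $X\in\mathbb R^{N\times d}$, and a superscript $j$ denotes the block of node $j$.

The algorithm builds orthonormal vectors $v_1,v_2,\ldots\in\mathbb R^d$ and $r_1,r_2,\ldots\in\mathbb R^N$. Let $V_t=\operatorname{span}(v_1,\dots,v_t)$. Let $P_t$ be the orthogonal projection onto $\operatorname{span}(r_1,\dots,r_t)$, with $P_0=0$, and write $P_t^\perp=I-P_t$. There are two subroutines.

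**Extend$(w)$.** Set $r_t=P_{t-1}^\perp w/\|P_{t-1}^\perp w\|$. If the denominator vanishes, choose a unit vector orthogonal to $r_1,\dots,r_{t-1}$ by any fixed rule. Let $b_t$ be the component of $X^\top r_t$ orthogonal to $V_t$. Set $v_{t+1}=b_t/\|b_t\|$ and increase $t$ by one.

**Calibrate.** Take one sample $(x,y)$ from each node of an unused calibration group. Let $\widehat A$ be the average of the $t\times t$ matrices with entries $\frac12(y^2-1)\langle x,v_s\rangle\langle x,v_{s'}\rangle$. Let $\hat c$ minimize $\|\widehat A-\hat c\hat c^\top\|_F$, and set
$$\hat\theta=\sum_{s\le t}\hat c_sv_s,\qquad \hat\Delta_s=\rho-\sum_{k\le s}\hat c_k^2 .$$

Finally, let $B$ be the block diagonal matrix with blocks $B^j=y^jy^{j\top}\mathbf 1\{\|y^j\|\le L\}-\mu_LI_n$, where the scalar $\mu_L$ makes $\mathbb EB^j=0$.

> **Algorithm 1.** Input: a unit vector $v_1$ and parameters $L,\eta,T_1,T_2$. Set $t=1$.
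>
> **Phase I.** Repeat Extend$(BP_{t-1}^\perp Xv_t)$ until the vector $b$ just computed has $\|b\|^2\ge(1+\eta^2)d$. If this has not happened after $T_1$ steps, return $0$.
>
> **Phase II.** Repeat $T_2$ times:
> 1. Calibrate, and return $0$ if $\hat\Delta_t\le0$.
> 2. Form the corrected prediction
> $$\hat\omega=X\hat\theta-\hat\Delta_t\sqrt d\,\sum_{s<t}\frac{\hat c_{s+1}}{(\hat\Delta_s\hat\Delta_{s+1})^{1/2}}\,r_s .$$
> 3. Perform the E-step $w^j=\psi_{\|\hat c\|^2}(y^j,\hat\omega^j)$ at every node, and call Extend$(w)$.
>
> **Output.** Calibrate once more and return $\hat\theta$.

The correction in step 2 removes the effect of each node's own data on its prediction. Calibration is accurate in every run, whether or not the run makes progress. By Lemma A.1, w.h.p. all outputs of $O(\log d)$ runs satisfy
$$|\langle\hat\theta,\theta^*\rangle|=\|\hat\theta\|^2+o(1),\qquad \ell(\hat\theta)=\rho-\|\hat\theta\|^2+o(1). \tag{5}$$
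It therefore suffices to show that the output is long.

**Theorem 3.2.** *Let $n\ge2$ and $\delta>0$. Fix $\theta^*$ with $\|\theta^*\|^2=\rho$, and let $v_1$ be independent of the data.*

(a) *(Warm start.) Let $\tau>0$, and suppose that $\langle v_1,\theta^*\rangle^2\to\rho-\Delta(0,\tau)$ in probability. If Phase I is skipped and $T_2$ is a large enough constant, then $\|\hat\theta\|^2\ge\rho-\Delta(\alpha,\tau)-\delta$ w.h.p.*

(b) *(Cold start.) Let $\alpha>\alpha_n$, and suppose that $\langle v_1,\theta^*\rangle\to0$ and $\sqrt d\,|\langle v_1,\theta^*\rangle|\to\infty$ in probability. For suitable constants $L,\eta,T_2$ and suitable $T_1=O(\log d)$, we have $\|\hat\theta\|^2\ge\rho-\Delta(\alpha,0)-\delta$ w.h.p.*

*The parameters depend only on $n,\rho,\alpha,\tau,\delta$.*

*Proof.* See Appendix A. ∎

The idea is that orthogonal queries can be represented exactly by fresh Gaussian vectors, so approximation errors do not compound over $O(\log d)$ steps. Each step of Phase I multiplies the correlation with $\theta^*$ by almost $\sqrt{\alpha/\alpha_n}$. Once the correlation is a positive constant, Phase II does at least as well as the population update.

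### 3.3 A lower bound with side information

Now let $\theta^*$ be uniform on the sphere of radius $\sqrt\rho$, and let $\mathcal D$ denote all the data. To break the sign symmetry, we add the observation $S_\tau=\sqrt{\tau d}\,\theta^*+W$, where $W\sim\mathcal N(0,I_d)$ is independent of everything else. Define
$$\mathsf M_d(\tau)=\mathbb E\,\big\|\theta^*-\mathbb E[\theta^*\mid\mathcal D,S_\tau]\big\|^2 .$$

**Theorem 3.3.** *For $n\ge2$ and $\tau>0$, we have $\liminf_d\mathsf M_d(\tau)\ge\Delta(\alpha,2\tau)$.*

*Proof.* See Appendix B. ∎

The proof uses the algorithm twice. Its predictions for a new node bound the mutual information between $\theta^*$ and the data from above. Its estimates of $\theta^*$ bound the same quantity from below. Theorem 3.1 makes the two bounds coincide, which leaves no room for a better estimator.

## 4 Main Results

**Theorem 4.1 (Main).** *Fix $n\ge2$, $\rho\in(0,1)$ and $\alpha>0$. If*
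$$\alpha\le\alpha_n=\frac{(1+\mathsf{snr}^{-2})^2}{n+1},$$
*put $q^*=0$. Otherwise, let $q^*$ be the unique solution of (3) in $(0,\rho)$. For every $\delta>0$:*

(i) *There is an algorithm that uses $O(d^2\log^2d)$ operations and, for every $\theta^*$ with $\|\theta^*\|^2=\rho$, returns $\hat\theta$ with $\ell(\hat\theta)\le\rho-q^*+\delta$ w.h.p.*

(ii) *If $\theta^*$ is uniform on the sphere of radius $\sqrt\rho$, then every estimator $\tilde\theta$, whatever its running time, has $\ell(\tilde\theta)\ge\rho-q^*-\delta$ w.h.p.*

**Remark 2.** With $\kappa_n$ replaced by zero, (3) is the classical equation for optimally tuned ridge regression with known signs. Hiding the signs therefore costs exactly as much as deleting a fraction $\kappa_n(q^*)\le(1-q^*)^{n/2}$ of the samples.

**Remark 3.** The threshold $\alpha_n$ is below one as soon as $n+1>\rho^{-2}$. For $\alpha_n<\alpha<1$, the theorem gives nontrivial estimation although the sample covariance matrix, which the EM update inverts, is singular.

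Without noise, batches of two need no more samples, to first order, than ordinary linear regression.

**Corollary 4.2.** *Let $\sigma=0$, $\|\theta^*\|=1$, $n\ge2$ and $\alpha>1$. The algorithm of Theorem 4.1, run on slightly perturbed responses and followed by one linear program, returns $\theta^*$ or $-\theta^*$ exactly w.h.p.*

*Proof.* See Appendix C.3. ∎

### 4.1 Proof of Theorem 4.1

With $x=\rho-q$, equation (3) reads $1/\rho+\alpha J(x)=1/x$. By Theorem 3.1, $q^*$ is well defined and $\rho-q^*=\Delta(\alpha,0)$. Call this value $\Delta^*$.

*(i)* If $\alpha\le\alpha_n$, return $0$. Otherwise, run Algorithm 1 from $\lceil\log d\rceil$ independent uniform unit vectors and return the longest output.

The largest value of $\sqrt d\,|\langle v_1,\theta^*\rangle|$ among the starts tends to infinity in probability, and it is $o(\sqrt d)$. The start that attains it is independent of the data. By Theorem 3.2(b), the output of that run has squared norm at least $q^*-\delta/2$ w.h.p. The claim follows from (5). In total there are $O(\log^2d)$ multiplications by $X$ or $X^\top$, and these dominate the cost.

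*(ii)* Let $\hat\theta$ be the estimator from (i) with precision $\delta'>0$. Project $\hat\theta$ and $\tilde\theta$ onto the unit ball, which cannot increase their losses. Given $S_\tau$, choose among $\pm\hat\theta,\pm\tilde\theta$ the vector $v$ that minimizes
$$\|v\|^2-\frac{2\langle v,S_\tau\rangle}{\sqrt{\tau d}}=\|v-\theta^*\|^2-\rho-\frac{2\langle v,W\rangle}{\sqrt{\tau d}} .$$
The four candidates are independent of $W$, so
$$\mathsf M_d(\tau)\le\mathbb E\min\{\ell(\hat\theta),\ell(\tilde\theta)\}+O\big((\tau d)^{-1/2}\big).$$
Apply Theorem 3.3 and let $\tau\downarrow0$. The expectation on the right then has lower limit at least $\Delta^*$. By (i), it is also at most
$$\Delta^*+\delta'-\delta\,\mathbb P\big(\ell(\tilde\theta)<\Delta^*-\delta\big)+o(1).$$
Hence this probability is at most $\delta'/\delta+o(1)$. Since $\delta'$ is arbitrary, it tends to zero. ∎

## 5 Conclusion

Clustering was known to reduce the number of EM iterations in a mixture of linear regressions. We have shown that it also removes the gap between efficient and optimal estimation, and that two samples per node suffice. Both effects are governed by the function $\kappa_n$: its value at $\rho$ gives the local speed of EM, and its convexity rules out a hard phase. It would be interesting to know the smallest batch size with this property for mixtures with more components, and for complex measurements that share an unknown phase.

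## References

- J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 2019.
- M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.
- E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.
- E. Candès and T. Tao. Decoding by linear programming. *IEEE Trans. Inf. Theory*, 2005.
- M. Celentano, A. Montanari and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.
- Y. Chen, Y. Shen and X. Xu. Approximate message passing with random initialization for phase retrieval. arXiv:2608.01654, 2026.
- A. Dempster, N. Laird and D. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *J. R. Stat. Soc. B*, 1977.
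- Y. Deshpande, E. Abbe and A. Montanari. Asymptotic mutual information for the balanced binary stochastic block model. *Information and Inference*, 2017.
- D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- W. Kong, R. Somani, Z. Song, S. Kakade and S. Oh. Meta-learning for mixed linear regression. *ICML*, 2020.
- G. Li, W. Fan and Y. Wei. Approximate message passing from random initialization with applications to $\mathbb Z_2$ synchronization. *PNAS*, 2023.
- M. Mondelli and A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. *Found. Comput. Math.*, 2019.
- A. Montanari and D. Tse. Analysis of belief propagation for non-linear problems: the example of CDMA. *IEEE Information Theory Workshop*, 2006.
- A. Montanari and Y. Wu. Statistically optimal first order algorithms: a proof via orthogonalization. arXiv:2201.05101, 2022.
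- S. Rangan. Generalized approximate message passing for estimation with random linear mixing. *ISIT*, 2011.
- G. Reeves and H. Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inf. Theory*, 2019.
- A. Reisizadeh, K. Gatmiry and A. Ozdaglar. EM for mixture of linear regression with clustered data. arXiv:2308.11518, 2023.
- M. J. Song, I. Zadik and J. Bruna. On the cryptographic hardness of learning single periodic neurons. *NeurIPS*, 2021.
- Z. Tao, R. Chandak and S. Kulkarni. Fast convergence of a federated Expectation-Maximization algorithm. arXiv:2408.05819, 2024.
- E. Troiani, H. Cui, Y. Dandi, F. Krzakala and L. Zdeborová. Fundamental limits of learning in sequence multi-index models and deep attention networks: high-dimensional asymptotics and sharp thresholds. *ICML*, 2025.

## Appendix A. Proof of Theorem 3.2

Let $T=T_1+T_2+1=O(\log d)$. For the analysis, we continue a finished run with arbitrary fixed inputs to Extend until $T$ steps have been made. Constants $C$ do not depend on $d$ or $t$. Define
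$$c_s=\langle\theta^*,v_s\rangle,\qquad \theta_t=\sum_{s\le t}c_sv_s,\qquad \Delta_t=\|\theta^*-\theta_t\|^2=\rho-\sum_{s\le t}c_s^2 .$$

### A.1 Calibration

**Lemma A.1.** *With probability $1-O(d^{-0.1}\log^2d)$, a call to Calibrate returns $\hat c$ with $\min_\pm\|\hat c\pm c\|=O(d^{-1/5})$, where $c=(c_1,\dots,c_t)$.*

*Proof.* The calibration group is independent of $v_1,\dots,v_t$, and $\mathbb E[(y^2-1)xx^\top]=2\theta^*\theta^{*\top}$. Each entry of a summand has bounded variance. Hence $\mathbb E\|\widehat A-cc^\top\|_F^2\le Ct^2d^{-0.9}$.

By Markov's inequality, $\|\widehat A-cc^\top\|_F\le d^{-0.4}$ with the stated probability. In that case $\|\hat c\hat c^\top-cc^\top\|_F\le2d^{-0.4}$. The lemma follows from the inequality $\|\hat c-c\|\,\|\hat c+c\|\le\sqrt2\,\|\hat c\hat c^\top-cc^\top\|_F$. ∎

Since $\langle\hat\theta,\theta^*\rangle=\langle\hat c,c\rangle$ and $\|\hat\theta\|=\|\hat c\|$, a union bound gives (5).

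### A.2 An exact representation of the iterates

Let $e_t=(\theta^*-\theta_t)/\sqrt{\Delta_t}$, so that $e_0=\theta^*/\sqrt\rho$. Define $\varphi_t\in(-\pi/2,\pi/2)$ by $\sin\varphi_t=\langle v_t,e_{t-1}\rangle$, and put $p_t=\tan\varphi_t$. There is a unit vector $f_t$, orthogonal to $\theta^*$ and to $V_{t-1}$, such that
$$v_t=\sin\varphi_t\,e_{t-1}+\cos\varphi_t\,f_t,\qquad e_t=\cos\varphi_t\,e_{t-1}-\sin\varphi_t\,f_t,\qquad \Delta_t=\Delta_{t-1}\cos^2\varphi_t. \tag{6}$$

**Lemma A.2.** *On an enlarged probability space, there are independent $\mathcal N(0,I_N)$ vectors $g_0=Xe_0,g_1,\dots,g_T$ with the following properties. For $t\ge1$, the vector $g_t$ is independent of $(\epsilon,\xi,g_0,\dots,g_{t-1},v_1,\dots,v_t,r_1,\dots,r_{t-1})$. If we set*
$$\zeta_0=g_0,\qquad \zeta_t=\cos\varphi_t\,\zeta_{t-1}-\sin\varphi_t\,g_t,$$
*then*
$$Xe_t=P_{t-1}^\perp\zeta_t,\qquad P_{t-1}^\perp Xv_t=P_{t-1}^\perp(\sin\varphi_t\,\zeta_{t-1}+\cos\varphi_t\,g_t), \tag{7}$$
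$$p_{t+1}=\langle r_t,\zeta_t\rangle/\chi_t,\qquad \|b_t\|^2=\chi_t^2(1+p_{t+1}^2), \tag{8}$$
*where $\chi_t^2$ is chi-square with $d-t-1$ degrees of freedom.*

*Proof.* First reveal $v_1$, the calibration groups, $\epsilon$, $\xi$ and $Xe_0$. These determine $y$. Then reveal $Xv_1,X^\top r_1,Xv_2,X^\top r_2,\dots$ in this order. Each query vector is determined by what has already been revealed. At every stage, therefore, the block of $X$ orthogonal to all previous left and right queries (including $e_0$) is conditionally a standard Gaussian matrix.

In particular, just before $Xv_t$ is revealed, $P_{t-1}^\perp Xf_t$ is conditionally standard Gaussian in the range of $P_{t-1}^\perp$. We obtain $g_t$ by adding an independent standard Gaussian vector in the range of $P_{t-1}$.

By construction, $X^\top r_s\in V_t$ for $s<t$, and $e_t\perp V_t$. Hence $Xe_t=P_{t-1}^\perp Xe_t$. Now (7) follows from (6) by induction.

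Finally, $b_t$ is the sum of $\langle r_t,Xe_t\rangle e_t$ and the component of $X^\top r_t$ orthogonal to $\theta^*$ and $V_t$. By (7), the first term equals $\langle r_t,\zeta_t\rangle e_t$. The second is conditionally standard Gaussian in dimension $d-t-1$. Calling its length $\chi_t$ gives (8). ∎

Let $\nu=\nu_d\le\log d$ tend to infinity. W.h.p., for all $t\le T$,
$$\|X\|_{\rm op}\le C\sqrt N,\quad \|[g_0\cdots g_T]\|_{\rm op}\le2\sqrt N,\quad \Big|\frac{\chi_t}{\sqrt d}-1\Big|\le d^{-1/3},\quad \|P_{t-1}g_t\|\le\nu t^2. \tag{9}$$
The first three bounds are standard. The last follows from $\mathbb E\|P_{t-1}g_t\|^2\le t$ and Markov's inequality, with total failure probability at most $\nu^{-2}\sum_tt^{-3}$.

From now on we assume (9) and the conclusion of Lemma A.1. Each $\zeta_t$ is a combination of $g_0,\dots,g_t$ with a unit coefficient vector. Thus $\|\zeta_t\|\le2\sqrt N$, and (8) gives
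$$|p_{t+1}|\le C,\qquad \Delta_{t+1}\ge\Delta_t/C\qquad(t\ge1). \tag{10}$$

**Lemma A.3.** *Put $\omega_t=X\theta^*-\sqrt{\Delta_t}\,\zeta_t$. Suppose that $\Delta_t$ is bounded below by a positive constant. Then*
$$\frac1{\Delta_{t+1}}=\frac1{\Delta_1}+\frac{\|P_t\zeta_t\|^2}{d\,\Delta_t}+o(1). \tag{11}$$
*If step $t$ belongs to Phase II, then $\hat\Delta_t>0$ and $\min_\pm\|\hat\omega\pm\omega_t\|=o(\sqrt d)$.*

*Proof.* Let $\beta_s=p_{s+1}/\sqrt{\Delta_s}$ for $s\le t$. These numbers are bounded, and (6) gives
$$\beta_s=\frac{c_{s+1}}{\sqrt{\Delta_s\Delta_{s+1}}},\qquad \beta_s^2=\frac1{\Delta_{s+1}}-\frac1{\Delta_s}.$$
The recursion for $\zeta$ can be written as
$$\frac{\zeta_k}{\sqrt{\Delta_k}}=\frac{\zeta_{k-1}}{\sqrt{\Delta_{k-1}}}-\frac{\sin\varphi_k}{\sqrt{\Delta_k}}\,g_k .$$
Take the inner product with $r_s$ and sum over $s<k\le t$. By (8) and (9),
$$\frac{\langle r_s,\zeta_t\rangle}{\sqrt{\Delta_t}}=\chi_s\beta_s+O(\nu T^3)=\sqrt d\,\big(\beta_s+O(d^{-1/3})\big).$$
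Squaring and summing over $s\le t$ proves (11). Next, (7) gives
$$\omega_t=X\theta_t-\sqrt{\Delta_t}\,P_{t-1}\zeta_t=X\theta_t-\Delta_t\sqrt d\sum_{s<t}\beta_sr_s+o(\sqrt d).$$
Apart from the error term, this is the formula for $\hat\omega$ with $c$ in place of $\hat c$. That formula is odd in $\hat c$, so Lemma A.1 completes the proof. ∎

### A.3 Phase II

**Lemma A.4.** *Fix a compact interval in $(0,\rho)$. W.h.p., every step of Phase II with $\Delta_t$ in this interval satisfies*
$$\frac1{\Delta_{t+1}}\ge\frac1{\Delta_1}+\alpha J(\Delta_t)-o(1).$$

*Proof.* Let $G=[g_1\cdots g_T]$. For a unit vector $\gamma\in\mathbb R^T$, let $D(\gamma)$ be the Wasserstein-2 distance between $\mathcal N(0,I_{3n})$ and the empirical law of the $m$ points $(g_0^j,(G\gamma)^j,\epsilon^j)$.

For fixed $\gamma$, we have $\mathbb ED(\gamma)\to0$, and $D(\gamma)$ is an $m^{-1/2}$-Lipschitz function of these Gaussian points. So $D(\gamma)$ exceeds any fixed positive level with probability exponentially small in $m$. By (9), $D$ is $2\sqrt n$-Lipschitz in $\gamma$. A net of fixed mesh on the unit sphere of $\mathbb R^T$ has $d^{O(1)}$ points. Therefore $\sup_\gamma D(\gamma)=o(1)$ w.h.p.

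The coefficient of $g_0$ in $\zeta_t$ is $\prod_{s\le t}\cos\varphi_s=\sqrt{\Delta_t/\rho}$. Hence, for some unit vector $\gamma$,
$$\zeta_t=\sqrt{\Delta_t/\rho}\,g_0+\sqrt{1-\Delta_t/\rho}\,G\gamma,\qquad \omega_t=\sqrt\rho\,g_0-\sqrt{\Delta_t}\,\zeta_t .$$
Put $q=\rho-\Delta_t$. By Lemma A.3, for one choice of sign, the empirical law of $(\pm\hat\omega^j,\zeta_t^j,z^j)$ is within Wasserstein distance $o(1)$ of the law of
$$\big(\omega,\ \zeta,\ z=\omega+\sqrt{\Delta_t}\,\zeta+\sigma\epsilon\big).$$
Here $\omega\sim\mathcal N(0,qI_n)$ and $\zeta,\epsilon\sim\mathcal N(0,I_n)$ are independent. This is experiment (1), and $\mathbb E[\zeta\mid z,\omega]=\sqrt{\Delta_t}\,(z-\omega)/(1-q)$.

The function $\psi_q(y,\omega)$ is even in $y$ and odd in $\omega$. It is jointly continuous for $q\in[0,\rho]$, and its norm is at most $\|y\|+\|\omega\|$. Wasserstein-2 convergence implies convergence of averages of continuous functions with quadratic growth. Applying this along subsequences on which $\Delta_t$ converges, and using $\|\hat c\|^2=q+o(1)$, we obtain
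$$\frac{\|w\|^2}m=\mathbb E\|\psi_q\|^2+o(1),\qquad \frac{|\langle w,\zeta_t\rangle|}m=\frac{\sqrt{\Delta_t}}{1-q}\,\mathbb E\|\psi_q\|^2+o(1).$$
By Proposition 2.1(a), $\mathbb E\|\psi_q\|^2$ is bounded away from zero. Since $P_tw=w$, it follows that
$$\frac{\|P_t\zeta_t\|^2}{d\,\Delta_t}\ge\frac{\langle w,\zeta_t\rangle^2}{d\,\Delta_t\|w\|^2}=\alpha\,\frac{1-\kappa_n(q)}{1-q}+o(1)=\alpha J(\Delta_t)+o(1).$$
Now apply (11). ∎

Suppose that Phase II starts with $\Delta_t\in[a,\rho-a]$ for a constant $a>0$, and that $1/\Delta_1\ge1/\rho+\tau-o(1)$. By (4), the function $1/\rho+\tau+\alpha J(x)-1/x$ is at least some constant $a'>0$ for $\Delta(\alpha,\tau)+\delta/2\le x\le\rho-a$. Take $T_2>2/(a'\Delta(\alpha,\tau))$.

The sequence $\Delta_t$ is nonincreasing. By (10), it stays bounded away from zero during these $T_2$ steps. By Lemma A.4, $1/\Delta_t$ increases by at least $a'/2$ in each step until $\Delta_t\le\Delta(\alpha,\tau)+\delta/2$. This level is therefore reached, and the final calibration gives $\|\hat\theta\|^2\ge\rho-\Delta(\alpha,\tau)-\delta$.

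In part (a), $\Delta_1\to\Delta(0,\tau)=(1/\rho+\tau)^{-1}$, so that part is proved. In part (b), $1/\Delta_1\ge1/\rho$ always holds. It remains to show that Phase I ends with $\Delta_t\in[a,\rho-a]$.

### A.4 Phase I

Let $D_1=\mathbb E\langle B^j,y^jy^{j\top}\rangle$ and $D_2=\mathbb E\|B^j\|_F^2$. Since $y^j\sim\mathcal N(0,I_n)$, both tend to $n(n+1)$ as $L\to\infty$. Because $\alpha>\alpha_n$, we can fix $L$ so that
$$\Lambda=\rho D_1\sqrt{\frac{\alpha}{nD_2}}>1.$$
Fix $\lambda\in(1,\Lambda)$ and put $T_1=\lceil\log d/\log\lambda\rceil$.

Changing the signs of $\theta^*,\xi,\epsilon$ leaves the data unchanged, so we may assume $p_1>0$. Choose $\nu\to\infty$ slowly enough that $p_1\ge\nu^2/\sqrt d$ w.h.p.

We have $\|B\|_{\rm op}\le L^2+1$ and $\mathbb E[g_0^jg_0^{j\top}\mid y^j]=\rho\,y^jy^{j\top}+\sigma^2I_n$. Chebyshev's inequality for sums over nodes shows that w.h.p., uniformly in $1\le t\le T$,
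$$\langle g_0,Bg_0\rangle=m\rho D_1+o(N),\qquad \langle g_t,Bg_t\rangle=o(N),\qquad \|Bg_t\|^2=mD_2+o(N). \tag{12}$$
Also, $g_t$ is independent of $(B,P_{t-1},\zeta_{t-1})$. The argument for the last bound in (9) therefore gives, w.h.p. for all $t\le T$,
$$\|P_{t-1}Bg_t\|\le\nu t^2,\qquad |\langle Bg_t,\zeta_{t-1}\rangle|\le\nu t^2\|\zeta_{t-1}\|. \tag{13}$$

**Lemma A.5.** *There is a constant $\eta>0$ with the following property for large $d$. If step $t$ belongs to Phase I, $p_{s+1}\ge\lambda p_s$ for all $s<t$, and $p_t\le2\eta$, then $p_{t+1}\ge\lambda p_t$.*

*Proof.* Write $p=p_t$, $\varphi=\varphi_t$ and $P=P_{t-1}$. The constants in this proof do not depend on $\eta\le1$. Geometric growth gives $\sum_{s\le t}p_s\le Cp$. It also gives $\sqrt d\,p\ge\nu^2\lambda^{t-1}$, so that $\nu t^3=o(p\sqrt N)$ uniformly in $t$.

The recursion for $\zeta$, together with (8) and (9), gives
$$\|P_{s-1}\zeta_s\|\le\|P_{s-1}\zeta_{s-1}\|+\nu s^2,\qquad \|P_s\zeta_s\|\le\|P_{s-1}\zeta_s\|+\chi_s|p_{s+1}|,$$
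and also $\|\zeta_s-\zeta_{s-1}\|\le Cp_s\sqrt N$. Summing these inequalities yields
$$\|P\zeta_{t-1}\|+\|P\zeta_t\|+\|\zeta_{t-1}-g_0\|\le Cp\sqrt N. \tag{14}$$

Let $u=\sin\varphi\,\zeta_{t-1}+\cos\varphi\,g_t$. By (7), the input to Extend is $w=B(u-Pu)$. From (9) and (14),
$$\|Pu\|\le\big(Cp^2+o(p)\big)\sqrt N,\qquad \|w-Bg_t\|\le Cp\sqrt N .$$
Then (12) and (13) give
$$\|w\|\le\sqrt{mD_2}\,(1+Cp+o(1)),\qquad \|Pw\|\le Cp\sqrt N .$$

By (12)–(14), the main term is
$$\begin{aligned}\langle Bu,\zeta_t\rangle&=\sin\varphi\cos\varphi\,\big(\langle\zeta_{t-1},B\zeta_{t-1}\rangle-\langle g_t,Bg_t\rangle\big)+\cos(2\varphi)\,\langle Bg_t,\zeta_{t-1}\rangle\\&=p\,m\rho D_1\,(1+O(p)+o(1)).\end{aligned}$$
The two correction terms $\langle BPu,\zeta_t\rangle$ and $\langle Pw,P\zeta_t\rangle$ are $O(p^2N)+o(pN)$. So the same expansion holds for $\langle P^\perp w,\zeta_t\rangle$, which is therefore positive when $\eta$ is small. By (8),
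$$p_{t+1}=\frac{\langle P^\perp w,\zeta_t\rangle}{\chi_t\|P^\perp w\|}\ge\frac{\langle P^\perp w,\zeta_t\rangle}{\chi_t\|w\|}\ge\Lambda p\,(1-Cp-o(1)).$$
For small $\eta$ and large $d$, this is at least $\lambda p$. ∎

W.h.p. $p_1\le2\eta$. If Phase I does not stop at step $t$, then (8) and (9) give $p_{t+1}\le2\eta$. By induction, $p_t$ grows geometrically throughout Phase I. Since $\lambda^{T_1}p_1\ge\sqrt d$, the stopping rule is met at some step $t\le T_1$.

At that step $p_{t+1}\ge\eta/2$, so $\Delta_{t+1}\le\rho/(1+\eta^2/4)$. Geometric growth and (10) also give $\sum_{s\le t+1}p_s^2\le C$. Hence $\Delta_{t+1}=\rho\prod_{s\le t+1}(1+p_s^2)^{-1}\ge\rho e^{-C}$. This is the starting condition required in Section A.3, and Theorem 3.2 follows. ∎

## Appendix B. Proof of Theorem 3.3

We use the I-MMSE identity of Guo, Shamai and Verdú (2005). It states that if $U$ is a square-integrable random vector and $W$ is an independent standard Gaussian vector, then
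$$\frac{\mathrm d}{\mathrm ds}I(U;\sqrt s\,U+W)=\frac12\,\mathbb E\big\|U-\mathbb E[U\mid\sqrt s\,U+W]\big\|^2 .$$

Let $F_d(\tau)=\frac2dI(\theta^*;\mathcal D\mid S_\tau)$, and let $\mathsf M_d^0(\tau)$ be the minimum mean squared error given $S_\tau$ alone. By the chain rule,
$$I(\theta^*;\mathcal D\mid S_\tau)=I(\theta^*;\mathcal D)+I(\theta^*;S_\tau\mid\mathcal D)-I(\theta^*;S_\tau).$$
All terms are finite. For $\tau'>\tau$, it follows that
$$F_d(\tau)\ge F_d(\tau)-F_d(\tau')=\int_\tau^{\tau'}\big(\mathsf M_d^0(s)-\mathsf M_d(s)\big)\,\mathrm ds. \tag{15}$$

### B.1 Bounds on the estimation errors

Fix $s>0$ and put $v_1=S_s/\|S_s\|$. W.h.p. $\langle v_1,\theta^*\rangle$ is positive, and its square tends in probability to $s\rho^2/(1+s\rho)=\rho-\Delta(0,s)$. By rotational symmetry, $\mathbb E[\theta^*\mid S_s]$ is a multiple of $v_1$. Hence
$$\liminf_d\mathsf M_d^0(s)\ge\Delta(0,s). \tag{16}$$

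Given $\theta^*$, the vector $v_1$ is independent of the data, so Theorem 3.2(a) applies. Choose the sign of the output so that $\hat c_1\ge0$. By Lemma A.1, this is the correct sign w.h.p. After projecting onto the unit ball, we obtain from (5) that
$$\limsup_d\mathsf M_d(s)\le\Delta(\alpha,s). \tag{17}$$

### B.2 An upper bound on the information

Let $\mathcal D_k$ be the data of the first $k$ nodes. By the chain rule, $F_d(\tau)=\frac2d\sum_{k<m}i_k$, where
$$i_k=h(y^{k+1}\mid X^{k+1},\mathcal D_k,S_\tau)-H(\rho)\le H(0)-H(\rho).$$

Fix $a\in(0,\alpha)$ and $0<q<\rho-\Delta(a,\tau)$, and let $k=\lfloor ad/n\rfloor$. Theorem 3.2(a), applied to $\mathcal D_k$ and $S_\tau$, gives an estimate with $\|\hat\theta\|^2>q$ w.h.p. On this event define
$$\theta'=\frac q{\|\hat\theta\|^2}\,\hat\theta+v',$$
where $v'$ is a uniformly random vector orthogonal to $\hat\theta$ whose length makes $\|\theta'\|^2=q$. Off this event, let $\theta'$ be any fixed vector of squared norm $q$. By (5), $|\langle\theta',\theta^*\rangle|\to q$ in probability.

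Let $\pi_q(y\mid\omega)$ be the conditional density in experiment (1). Gibbs' inequality gives
$$h(y^{k+1}\mid X^{k+1},\mathcal D_k,S_\tau)\le\mathbb E\big[-\log\pi_q(y^{k+1}\mid X^{k+1}\theta')\big].$$
Conditionally on $(\theta',\theta^*)$, the expectation on the right is a bounded, continuous and even function of $\langle\theta',\theta^*\rangle$. Its value at $q$ is $H(q)$. Thus $\limsup_di_k\le H(q)-H(\rho)$.

Let $q\uparrow\rho-\Delta(a,\tau)$ and use Proposition 2.1(b). This gives
$$\limsup_d\,i_{\lfloor ad/n\rfloor}\le\frac n2\int_0^{\Delta(a,\tau)}J(x)\,\mathrm dx .$$
Since the $i_k$ are bounded, the reverse Fatou lemma yields
$$\limsup_dF_d(\tau)\le\int_0^\alpha\!\int_0^{\Delta(a,\tau)}J(x)\,\mathrm dx\,\mathrm da. \tag{18}$$

### B.3 The two bounds coincide

By (4), a point $x\in(0,\rho)$ satisfies $x<\Delta(a,s)$ exactly when $s+aJ(x)<1/x-1/\rho$. Applying Tonelli's theorem to each of the two outer expressions below gives
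$$\int_0^\alpha\!\int_0^{\Delta(a,\tau)}\!J(x)\,\mathrm dx\,\mathrm da=\int_0^\rho\min\Big\{\alpha J(x),\Big(\frac1x-\frac1\rho-\tau\Big)_+\Big\}\mathrm dx=\int_\tau^\infty\!\big(\Delta(0,s)-\Delta(\alpha,s)\big)\mathrm ds .$$
These integrals are finite because $J\le\sigma^{-2}$. Combining this identity with (15), (16) and (18), we get
$$\liminf_d\int_\tau^{\tau'}\mathsf M_d(s)\,\mathrm ds\ge\int_\tau^{\tau'}\Delta(\alpha,s)\,\mathrm ds-\int_{\tau'}^\infty\big(\Delta(0,s)-\Delta(\alpha,s)\big)\mathrm ds .$$
By (17) and the reverse Fatou lemma, we may remove the range $[2\tau,\tau']$ from the first two integrals. Letting $\tau'\to\infty$ then gives
$$\liminf_d\int_\tau^{2\tau}\mathsf M_d(s)\,\mathrm ds\ge\int_\tau^{2\tau}\Delta(\alpha,s)\,\mathrm ds .$$
Both integrands are nonincreasing in $s$, so $\liminf_d\mathsf M_d(\tau)\ge\Delta(\alpha,2\tau)$. ∎

## Appendix C. Remaining Proofs

### C.1 Proof of Proposition 2.1

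Let $g\sim\mathcal N(0,1)$. The minimum mean squared error for estimating a uniform sign $\xi$ from $\sqrt\gamma\,\xi+g$ is $\mathsf m(\gamma)=\mathbb E\operatorname{sech}^2(\gamma+\sqrt\gamma g)$. A Gaussian shift, symmetrization in $g$, and the formula $\operatorname{sech}x=\mathbb Ee^{ixK}$ give in turn
$$\mathsf m(\gamma)=e^{-\gamma/2}\,\mathbb E\big[e^{\sqrt\gamma g}\operatorname{sech}^2(\sqrt\gamma g)\big]=e^{-\gamma/2}\,\mathbb E\operatorname{sech}(\sqrt\gamma g)=\mathbb E\,e^{-\gamma(1+K^2)/2}.$$

Let $Q$ be chi-square with $n$ degrees of freedom, and put $s=q/(1-q)$. We have $\mathbb E[Qe^{-aQ/2}]=n(1+a)^{-n/2-1}$ and $1+s(1+K^2)=(1+qK^2)/(1-q)$. Therefore
$$\mathbb E[Q\,\mathsf m(sQ)]=n(1-q)\,\kappa_n(q). \tag{19}$$

(a) Given $z$, the variable $\langle z,\omega\rangle/(1-q)$ is Gaussian with mean and variance both equal to $s\|z\|^2$. By (19),
$$\mathbb E\big\|z-\mathbb E[z\mid y,\omega]\big\|^2=\mathbb E\Big[\|y\|^2\operatorname{sech}^2\frac{\langle y,\omega\rangle}{1-q}\Big]=n(1-q)\,\kappa_n(q). \tag{20}$$
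Subtracting this from $\mathbb E\|z-\omega\|^2=n(1-q)$ gives $\mathbb E\|\psi_q\|^2$.

(b) We have $H(q)=\frac n2\log(2\pi e(1-q))+I(\xi;y\mid\omega)$. Given $\omega$, the sign is observed through a Gaussian channel with $\gamma=\|\omega\|^2/(1-q)$, which is distributed as $sQ$. By the I-MMSE identity and (19),
$$H'(q)=-\frac n{2(1-q)}+\frac{\mathbb E[Q\,\mathsf m(sQ)]}{2(1-q)^2}=-\frac{n(1-\kappa_n(q))}{2(1-q)} .$$

(c) The Jacobian is $(n\sigma^2)^{-1}\mathbb E[ZZ^\top\operatorname{sech}^2(\langle Z,\theta^*\rangle/\sigma^2)]$. Given $y^1$ and $\omega=X^1\theta^*$, the component of $Z$ orthogonal to $\theta^*$ is a centered isotropic Gaussian with variance $\|y^1\|^2$. Now apply (20) with $q=\rho$. ∎

### C.2 Proof of Proposition 2.2

By (2), $\kappa_1(q)\ge\sqrt{1-q}\;\mathbb E(1+K^2)^{-3/2}$. This exceeds $1-q$ near $q=1$, so $\alpha_0>1$.

Let $f(q)$ be the left side of (3) minus the right side. At $\rho=1$,
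$$f(q)=(1-q)\big(\alpha(1-\kappa_1(q))-q\big).$$
For $1<\alpha<\alpha_0$, this function is positive for small $q>0$, because $f'(0)=2\alpha-1$. It is negative at some point by the definition of $\alpha_0$, and it is positive just below $1$. These three signs persist when $\rho$ is close to $1$. Since $f(\rho)<0$ for $\rho<1$, there are at least three roots. ∎

### C.3 Proof of Corollary 4.2

We use the following theorem of Candès and Tao (2005). For every $\alpha>1$ there is $\eta_0>0$ such that, w.h.p., a standard Gaussian $N\times d$ matrix $X$ has this property: for every $\theta$ and every $e$ with at most $\eta_0N$ nonzero entries, $\theta$ is the unique minimizer of $\theta'\mapsto\|X\theta+e-X\theta'\|_1$.

Multiply the responses by $\sqrt\rho$ and add independent Gaussian noise of variance $1-\rho$. This produces an instance of (C-MLR) with parameter $\sqrt\rho\,\theta^*$.

Since $\kappa_n(q)\le1-q$ and $\alpha>1$, the left side of (3) exceeds the right side at any fixed $q\in(0,1)$ once $\rho$ is close to $1$. By (4), $q^*\to1$ as $\rho\to1$. For any fixed $\delta>0$, Theorem 4.1 therefore gives $\hat\theta$ with $\|\hat\theta-\theta^*\|\le\delta$ w.h.p., after a global change of sign.

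Using the original responses, set $\hat\xi^j=\operatorname{sign}\langle y^j,X^j\hat\theta\rangle$. If $\hat\xi^j\ne\xi^j$, then $\|z^j\|\le\|X^j(\hat\theta-\theta^*)\|$. In that case either $\|z^j\|^2\le\delta$ or $\|X^j(\hat\theta-\theta^*)\|^2\ge\delta$. W.h.p., each alternative holds for at most $C\delta m$ nodes. For the first this is the law of large numbers, and for the second it follows from $\|X\|_{\rm op}^2\le CN$.

The vector with blocks $\hat\xi^jy^j$ thus differs from $X\theta^*$ in at most $2C\delta N$ entries. For small $\delta$, least absolute deviations regression on this vector returns $\theta^*$. ∎
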